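# How far from independent are LOO-PIT values?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a correct Bayesian model, leave-one-out probability integral transform (LOO-PIT) values are uniform but dependent, and their pairwise correlations decay with the sample size. We ask whether the whole vector can be told apart from an independent uniform sample. For regular parametric regression models, we prove that its likelihood ratio against independence converges to the prior-weighted local time at zero of a Gaussian score field. The total variation distance from independence therefore has a limit. This limit is never zero, and the number of parameters does not determine it. For categorical responses, including logistic regression, it is always less than one. For continuous responses it is given by a sum over the zeros of the field, and it equals one whenever the model has an intercept. For the Bernoulli model with Jeffreys' prior it is 0.210…. We also bound how far a confidence envelope can be narrowed, and find the limiting probability that the LOO-PIT values reveal the entire dataset.

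## 1 Introduction

A model check is only as useful as our knowledge of what it shows when the model is right. In LOO-PIT checking, each observation is passed through the predictive distribution function fitted to the other observations, and the results are compared with a uniform sample (Gelfand et al., 1992). The usual reference is an *independent* uniform sample, as in the graphical envelopes of Säilynoja et al. (2022).

Tesso and Vehtari (2026) stress that this reference is inexact, because the folds share data. They derive pairwise covariances of order $1/n$, and conclude that the dependence is governed by model complexity and vanishes for a fixed model as $n$ grows. They propose tests designed to tolerate it, and leave open how to describe the dependence explicitly and narrow the envelopes accordingly.

However, there are of order $n^2$ pairs, so small covariances do not settle how close the joint law is to independence. We ask that question directly: *given $n$ numbers, how well can one decide whether they are LOO-PIT values of a correct model or independent uniforms?* Our contributions are as follows.

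1. We find the limit of the joint density of the LOO-PIT values. It is a local time, and the dependence never vanishes (Theorem 1).
2. We show that for categorical responses no test separates the two hypotheses with vanishing error, whatever the fixed number of parameters (Theorem 2).
3. For continuous responses we characterize when such a test exists. When the score field is nondegenerate, we show that the LOO-PIT values determine all $n$ observations with probability bounded away from zero (Theorem 3).
4. We bound the gain from any correction for dependence (Corollary 4), and evaluate the limits in closed form in examples.

Section 2 introduces the setting and Section 3 states the results. Section 4 relates them to earlier work, Section 5 gives examples, and Section 6 concludes. The main proofs are in Appendix A.

## 2 Pointwise predictive checking

### 2.1 LOO-PIT

Let $\Theta\subset\mathbb R^p$ be open and convex, and draw $\theta$ from a smooth positive prior density $\mu$ on $\Theta$. Covariates $x_1,\dots,x_n$ are i.i.d. with law $P_X$ on a standard Borel space, independently of $\theta$. Given these, the responses $y_i$ are independent with density $f(y\mid x_i,\theta)$ and distribution function $F(y\mid x_i,\theta)$. Write $m(y)$ for the marginal likelihood given the covariates, and $\mathbb E_{-i}$ for the posterior expectation without observation $i$.

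For continuous responses the LOO-PIT value is $U_i=\mathbb E_{-i}F(y_i\mid x_i,\theta)$. For discrete responses we randomize as in Czado et al. (2009): given the data, the $U_i$ are independent and uniform on
$$J_i(y)=\big(\mathbb E_{-i}F(y_i-1\mid x_i,\theta),\ \mathbb E_{-i}F(y_i\mid x_i,\theta)\big].$$
Tesso and Vehtari work at a fixed true parameter. We draw it from the prior, so each $U_i$ is exactly uniform and only dependence remains to be measured.

Let $P_n$ be the law of $(x_i,U_i)_{i\le n}$, and let $Q_n$ be the corresponding law with independent uniforms. Let $g_n$ be the density, with respect to $Q_n$, of the absolutely continuous part of $P_n$. Then
$$\|P_n-Q_n\|_{TV}=\sup_A|P_n(A)-Q_n(A)|=\mathbb E_{Q_n}(1-g_n)_+ .\tag{1}$$
Discarding the covariates can only reduce this distance. Finally, let $r_n$ be the largest probability with which a function of $(x_i,U_i)_{i\le n}$ can equal $(y_1,\dots,y_n)$.

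### 2.2 The score field

Let $s_\theta(x,u)$ be the score $\nabla_\theta\log f(y\mid x,\theta)$ evaluated at the quantile $y=F^{-1}(u\mid x,\theta)$. The Fisher information is $\mathcal I(\theta)=\mathbb E\,s_\theta s_\theta^\top$, with $x\sim P_X$ and $u$ uniform. Let $W$ be the centred Gaussian process with covariance $\mathbb E\,\phi\phi'$, indexed by
$$\mathcal H=\Big\{\phi\in L^2(P_X\otimes du):\ \int_0^1\phi(x,u)\,du=0\Big\}.$$

**Definition (Score field and local time).** The *score field* is $Z(\theta)=W(s_\theta)\in\mathbb R^p$. Put
$$\Lambda_\varepsilon(\theta)=(1+1/\varepsilon)^{p/2}\exp\Big\{-\frac{Z(\theta)^\top\mathcal I(\theta)^{-1}Z(\theta)}{2\varepsilon}\Big\},\qquad L_\varepsilon=\int_\Theta\Lambda_\varepsilon(\theta)\mu(\theta)\,d\theta ,$$
so that $\mathbb E\Lambda_\varepsilon(\theta)=1$. The *prior-weighted local time at zero*, $L$, is the limit in probability of $L_\varepsilon$ as $\varepsilon\to0$. Its existence is part of Theorem 1.

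### 2.3 Regularity conditions

We assume that the model is identifiable, that $\mathcal I(\theta)$ is positive definite, and that one of the following holds.

**(D) Categorical responses.** The response lies in $\{1,\dots,K\}$ and the covariate in a compact metric space. The function $f$ is positive, and it and all its $\theta$-derivatives are jointly continuous. For almost every $x$ and $1\le k<K$, every level set of the threshold $\theta\mapsto t_k(x,\theta)=F(k\mid x,\theta)$ is Lebesgue null. Either $\log f$ is concave in $\theta$, or $\Theta$ is bounded and the assumptions on $f$ hold on a neighbourhood of $\overline\Theta$.

**(C) Continuous responses.** The set $\Theta$ is bounded and the assumptions on $f$ hold on a neighbourhood of $\overline\Theta$. The response lies in an open interval, where $f$ is positive and smooth in $(y,\theta)$. With $y=F^{-1}(\operatorname{logit}^{-1}z\mid x,\theta)$, the functions
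$$\lambda=\log\frac{f(y\mid x,\vartheta)}{f(y\mid x,\theta)},\qquad \zeta=\operatorname{logit}F(y\mid x,\vartheta)$$
and each of their partial derivatives in $(\vartheta,\theta,z)$ are bounded by a polynomial in $|z|$, uniformly in $(x,\vartheta,\theta)$.

Condition (D) covers logistic and probit regression with bounded, nonzero, non-collinear covariates and any smooth positive prior on $\mathbb R^p$. Condition (C) covers smooth positive densities on a compact interval, and smooth nonlinear regression with bounded covariates and normal errors.

## 3 Joint dependence and limiting behaviour

Fitting a parameter forces the fitted scores to sum to nearly zero. At a given $\theta$, the empirical process of estimated PIT values therefore behaves like $W$ conditioned on $Z(\theta)=0$ (Durbin, 1973). An observer who does not know $\theta$ learns only that $Z$ vanishes *somewhere*, and independent uniforms may produce such zeros too. The first theorem says that these zeros account for all of the asymptotic evidence against independence.

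**Theorem 1.** *Under (D) or (C), the local time $L$ exists, and $g_n$ converges to $L$ in distribution under $Q_n$. Moreover,*
$$\|P_n-Q_n\|_{TV}\longrightarrow\tau:=\mathbb E(1-L)_+,\qquad\text{and}\qquad\tau>0 .$$

*Proof.* Existence and convergence are proved in Appendices A.3 and A.4. The limit of the distance follows from (1).

For positivity, fix $\theta_0$, let $\xi$ be a coordinate of $Z(\theta_0)$, and put $\gamma(\theta)=\operatorname{Cov}(Z(\theta),\xi)$. Gaussian regression gives
$$\mathbb E[\Lambda_\varepsilon(\theta)\xi^2]=\mathbb E\xi^2-(1+\varepsilon)^{-1}\gamma(\theta)^\top\mathcal I(\theta)^{-1}\gamma(\theta).$$
The function $\gamma$ is continuous and nonzero at $\theta_0$, so Fatou's lemma gives $\mathbb E[L\xi^2]<\mathbb E\xi^2$. Hence $L<1$ with positive probability. ∎

### 3.1 Categorical responses

**Theorem 2.** *Under (D), $\mathbb EL=1$. Consequently $0<\tau<1$, and $P_n$ is contiguous to $Q_n$: if $Q_n(A_n)\to0$, then $P_n(A_n)\to0$. Also $r_n\to0$.*

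Thus every property that independent uniforms have with probability tending to one is shared by the LOO-PIT values of a correct logistic regression.

### 3.2 Continuous responses

Under (C) the field $Z$ is smooth. Given $Z(\theta)=0$, the determinant $\det\nabla Z(\theta)$ is a polynomial in Gaussian variables, so it is either almost surely zero or almost surely nonzero. Let $\Theta_*$ be the set of $\theta$ at which it is nonzero.

**Theorem 3.** *Under (C),*
$$L=\sum_{\theta\in\Theta:\,Z(\theta)=0}\omega(\theta),\qquad \omega(\theta)=\mu(\theta)\frac{\sqrt{\det\{2\pi\mathcal I(\theta)\}}}{|\det\nabla Z(\theta)|},\qquad \mathbb EL=\int_{\Theta_*}\mu .\tag{2}$$
*In particular, $\tau=1$ if and only if $\Theta_*$ is null. If $\Theta_*$ has prior probability one, then $P_n$ is contiguous to $Q_n$ and*
$$r_n\longrightarrow\mathbb E\max_{\theta:\,Z(\theta)=0}\omega(\theta)>0,$$
*where an empty maximum is zero.*

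The proof shows that, locally, each zero of the score field corresponds to exactly one dataset with the given LOO-PIT values.

**Intercepts.** Suppose $F$ depends on $(y,\theta_1)$ only through $G(y)-\theta_1$, for a smooth increasing $G$. Then $s_\theta$ does not depend on $\theta_1$, so $\nabla Z$ has a zero column and $\tau=1$, whatever the other parameters are.

**One parameter.** For $p=1$, we have $\theta\notin\Theta_*$ exactly when $\partial_\theta s_\theta$ is a multiple of $s_\theta$. Hence $\tau=1$ if and only if the normalized score $s_\theta/\sqrt{\mathcal I(\theta)}$ does not depend on $\theta$.

### 3.3 How far can an envelope be narrowed?

**Corollary 4.** *Under (D) or (C), if acceptance regions $A_n$ satisfy $P_n(A_n)\ge1-\alpha$, then*
$$\liminf_n Q_n(A_n)\ge\sup_{c>0}\frac{\mathbb E\min(L,c)-\alpha}{c}.$$

*Proof.* We have $P_n(A_n^c)+c\,Q_n(A_n)\ge\mathbb E_{Q_n}\min(g_n,c)$. Apply Theorem 1. ∎

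The regions may be arbitrary and may be tailored to the model.

## 4 Related methods

**Sequential and sampled posterior PIT.** Sequential PIT values are exactly independent under the model (Rosenblatt, 1952). So are PIT values computed from a single posterior draw (Johnson, 2007; Covington and Miller, 2025). Their distance from $Q_n$ is zero, so $\tau$ measures the dependence introduced by symmetric averaging over the posterior.

**Estimated empirical processes.** The closest earlier results are Durbin's (1973) weak limit and the covariance expansion of Tesso and Vehtari (2026). Weak convergence bounds total variation only from below, since it does not control statistics that use the fine structure of the sample. We use Durbin's calculation in one step. We know of no earlier limit theorem for the joint density of LOO-PIT values.

**Tools.** We use Laplace expansions (Tierney and Kadane, 1986), the $L^2$ construction of local times (see Geman and Horowitz, 1980), Esseen's (1968) concentration method, and the Kac–Rice formula (Azaïs and Wschebor, 2009). Skovgaard (1990) counted roots of estimating equations to obtain the density of an estimator. Identifying a limiting likelihood ratio by matching second moments follows the pattern of Janson (1995).

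## 5 Examples

Let $\Phi$ be the standard normal distribution function, and let $\mathcal R$ be a Rayleigh variable, so that $\Pr(\mathcal R>r)=e^{-r^2/2}$.

**Bernoulli model with Jeffreys' prior.** Here $Z(\theta)=\mathbb B(\theta)/\{\theta(1-\theta)\}$ for a Brownian bridge $\mathbb B$. Let $l$ be the local time of $\mathbb B$ at zero. The occupation formula gives
$$L=\int_0^1\mu(\theta)\sqrt{2\pi\theta(1-\theta)}\,dl_\theta=\sqrt{2/\pi}\;l_1 .$$
The total local time $l_1$ is Rayleigh distributed (see Pitman, 1999). Therefore
$$\tau=2\Phi\big(-\sqrt{\pi/2}\big)=0.210\ldots$$
In Corollary 4, choose $c$ with $\mathbb E[L;L\le c]=0.05$. The bound becomes $\Pr(L>c)=e^{-q/2}$, where $q=0.3518\ldots$ is the 5% quantile of the chi-squared law with three degrees of freedom. So any region with 95% coverage for these LOO-PIT values has limiting coverage at least 83.8% for independent uniforms.

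**Diffuse priors.** Parametrize the Bernoulli model by the log-odds. The normalized field is then stationary with correlation $e^{-|\theta-\theta'|/2}$, and $\mathbb E\Lambda_\varepsilon(\theta)\Lambda_\varepsilon(\theta')\le(1-e^{-|\theta-\theta'|})^{-1/2}$. Hence
$$\operatorname{Var}L\le\sup\mu\int_{\mathbb R}\big\{(1-e^{-|t|})^{-1/2}-1\big\}\,dt=4\log2\,\sup\mu ,$$
and $\tau=\frac12\mathbb E|L-1|\le\sqrt{\log2\,\sup\mu}$. For $p$ groups with independent priors on their log-odds, $L$ is a product of $p$ independent factors of this kind. For every $p$, therefore, $\tau$ can be arbitrarily small.

**An unknown phase.** Let $y\sim\mathcal N(\cos(x-\theta),1)$, with $x$ uniform on $(0,2\pi)$ and $\theta$ uniform on $(0,\pi)$. The normalized field is $\xi_1\cos\theta-\xi_2\sin\theta$, with independent standard normal coefficients. It has exactly one zero, where its absolute slope is Rayleigh distributed. By (2), $L=\sqrt{2/\pi}/\mathcal R$, so
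$$\tau=e^{-1/\pi}-2\Phi\big(-\sqrt{2/\pi}\big)=0.302\ldots,\qquad r_n\to1 .$$
These LOO-PIT values cannot be reliably distinguished from noise. Yet together with the covariates they determine every response exactly, with probability tending to one.

## 6 Conclusion

The joint dependence of LOO-PIT values persists in large samples and is described by the zeros of the score field. Table 1 summarizes the cases.

| Model | Limiting density $L$ | Limiting distance $\tau$ |
|---|---|---|
| Categorical | local time with mean one | in $(0,1)$ |
| Continuous, $\Theta_*$ not null | weighted sum over isolated zeros | in $(0,1)$ |
| Continuous, $\Theta_*$ null (e.g., an intercept) | $0$ | $1$ |

*Table 1. Limiting dependence of LOO-PIT values.*

The results concern a fixed number of parameters and give no convergence rate. Unbounded counts, continuous models with unbounded parameter sets, and hierarchical models of growing dimension are not covered.

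## A Supporting derivations

Throughout, $c$ and $C$ denote positive constants, and $\tilde O(\cdot)$ means $O(\cdot)$ up to a power of $\log n$. We write $\mathbb E_Q$ for expectation under $Q_n$.

### A.1 Expansion of the LOO posterior

Put $\ell_i(\theta)=\log f(y_i\mid x_i,\theta)$. Fix a compact set $\Theta_0\subset\Theta$ and a constant $c_0>0$. Call a dataset *regular* if its likelihood has a maximizer $\hat\theta\in\Theta_0$, the matrix $H=-\sum_j\nabla^2\ell_j(\hat\theta)$ satisfies $\|H/n-\mathcal I(\hat\theta)\|\le n^{-1/4}$, and
$$\sum_{j\ne i}\{\ell_j(\theta)-\ell_j(\hat\theta)\}\le1-c_0n\min(|\theta-\hat\theta|^2,1)\qquad(\theta\in\Theta,\ 0\le i\le n).\tag{3}$$
Here $i=0$ means that nothing is left out. Under (C) we also require $|\operatorname{logit}F(y_i\mid x_i,\hat\theta)|\le3\log n$ for all $i$. On regular datasets the derivatives of $\ell_i$ near $\hat\theta$ are $\tilde O(1)$, and $O(1)$ under (D). In particular, $\hat\theta$ is unique for large $n$.

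The usual score and information identities hold. Under (C), this is because the first two $\theta$-derivatives of $F$ tend to zero in both tails. Classical likelihood theory (van der Vaart, 1998, Ch. 5) therefore gives, at each true $\theta$,
$$\sqrt n(\hat\theta-\theta)=\mathcal I(\theta)^{-1}n^{-1/2}\sum_i\nabla\ell_i(\theta)+o_P(1).\tag{4}$$

If $c_0$ is small and $\theta$ is interior to $\Theta_0$, the data are regular with probability tending to one. Indeed, near $\hat\theta$, inequality (3) follows from uniform convergence of the Hessian, since deleting an observation changes the left side by $\tilde O(|\theta-\hat\theta|)$. Farther away it follows from concavity, or from identifiability and the uniform law of large numbers. Under (C), with probability tending to one the logits at the true parameter are at most $2\log n$ in modulus, and fitting moves them by $o(1)$.

Write $\delta=\theta-\hat\theta$ and $s_i=\nabla\ell_i(\hat\theta)$. Call a function $a(\theta)$ *tame* if its first three derivatives are $\tilde O(1)$ on the ball $|\delta|\le n^{-1/2}\log n$, and $|a|\le\tilde O(1)\exp\{\tilde O(1)\min(|\delta|,1)\}$ on $\Theta$.

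**Lemma 5.** *Uniformly over regular datasets and over $i$, for tame $a$ and $b$,*
$$m(y)=(1+o(1))\,\mu(\hat\theta)(2\pi)^{p/2}(\det H)^{-1/2}\prod_jf(y_j\mid x_j,\hat\theta),\tag{5}$$
$$\mathbb E_{-i}a=a+\nabla a^\top(\beta-H^{-1}s_i)+\tfrac12\operatorname{tr}(H^{-1}\nabla^2a)+\tilde O(n^{-3/2}),\tag{6}$$
$$\operatorname{Cov}_{-i}(a,b)=\nabla a^\top H^{-1}\nabla b+\tilde O(n^{-2}).\tag{7}$$
*The right sides are evaluated at $\hat\theta$. The vector $\beta$ does not depend on $i$ or $a$. It is $\tilde O(1/n)$, and $O(1/n)$ under (D).*

*Proof.* By (3), the complement of the ball contributes less than any power of $1/n$. On the ball, the LOO posterior is proportional to
$$e^{-\delta^\top H\delta/2}\{1+\varrho(\delta)-s_i^\top\delta+\tilde O(1/n)\},\qquad \varrho(\delta)=\delta^\top\nabla\log\mu(\hat\theta)+\tfrac16\sum_j\nabla^3\ell_j(\hat\theta)[\delta,\delta,\delta].$$
The same expansion without $s_i$ gives (5). The polynomial $\varrho$ is odd and is $\tilde O(n^{-1/2})$ on the ball. Let $\beta$ be the mean of $\delta\varrho(\delta)$ under $\mathcal N(0,H^{-1})$. By symmetry,
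$$\mathbb E_{-i}\delta=\beta-H^{-1}s_i+\tilde O(n^{-3/2}),\qquad \mathbb E_{-i}\delta\delta^\top=H^{-1}+\tilde O(n^{-2}),$$
and the third moments are $\tilde O(n^{-2})$, where all moments are taken on the ball. Expanding $a$ and $b$ to second order gives (6) and (7). ∎

### A.2 Two estimates for categorical responses

Let $\square$ denote the centred unit cube of the appropriate dimension.

**Lemma 6.** *Let $\xi_1,\dots,\xi_n$ be i.i.d. in $\mathbb R^d$, with $|\xi_i|\le b$ and covariance $S_n$. Their law may depend on $n$.*

*(a) For $r\ge0$, $\Pr(|\sum\xi_i|\le r)\le C_{b,d}(1+r)^d\det(\mathrm{Id}+nS_n)^{-1/2}$.*

*(b) For each $\epsilon>0$ there is $R_0=R_0(\epsilon,b,d)$ such that, if $R\ge R_0$ and $S_n\to S$ with $S$ nonsingular, then*
$$\limsup_n n^{d/2}\Pr\Big(\sum\xi_i\in R\square\Big)\le(1+\epsilon)R^d\det(2\pi S)^{-1/2}.$$

*Proof.* Let $\varphi$ be the characteristic function of $\xi_1$. We have $|\varphi(q)|^2=\mathbb E\cos\{q^\top(\xi_1-\xi_1')\}$ for an independent copy $\xi_1'$, and $\cos t\le1-t^2/3$ for $|t|\le2$. Hence $|\varphi(q)|\le\exp(-q^\top S_nq/3)$ for $|q|\le1/b$.

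The indicator of $\square$ has a majorant with integral at most $1+\epsilon$ and compactly supported Fourier transform. To construct one, convolve the indicator of a slightly larger cube with a narrow Fejér kernel, and multiply by a constant slightly above one. Fourier inversion then gives, for $R\ge R_0$ and every $z$,
$$\Pr\Big(\sum\xi_i\in z+R\square\Big)\le(1+\epsilon)\Big(\frac R{2\pi}\Big)^d\int_{|q|\le1/b}|\varphi(q)|^n\,dq .$$
The integral is at most $C\det(\mathrm{Id}+nS_n)^{-1/2}$, and covering a ball by cubes proves (a). For (b), rescale $q$ by $\sqrt n$ and use dominated convergence. ∎

Let $\Sigma=\Sigma(\theta,\theta')$ be the $2p\times2p$ covariance matrix of $(s_\theta,s_{\theta'})$.

**Lemma 7.** *Under (D), every $\theta_0\in\Theta$ is the centre of an open ball $\mathcal B$, with closure in $\Theta$, such that $\iint_{\mathcal B^2}(\det\Sigma)^{-1/2}\,d\theta\,d\theta'<\infty$.*

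*Proof.* Index thresholds by $a=(x,k)$ with $1\le k<K$, and let $da$ be $P_X$ times counting measure. Put
$$c_a(\theta)=\nabla\log f(k\mid x,\theta)-\nabla\log f(k+1\mid x,\theta),\qquad \Delta_a=|t_a(\theta)-t_a(\theta')|.$$
Summation by parts gives $\mathcal I=\int c_a\nabla t_a^\top\,da$. By the integral Cauchy–Binet formula, some tuple $(a_1,\dots,a_p)$ in the support has both $\det[c_{a_j}]\ne0$ and $\det[\nabla t_{a_j}]\ne0$ at $\theta_0$. Choose a neighbourhood $O$ of this tuple and a ball $\mathcal B$ so small that, on $O\times\mathcal B$, both determinants are bounded away from zero and $\theta\mapsto(t_{a_j}(\theta))_j$ is injective. Shrink $\mathcal B$ until every $\Delta_a$ is at most a quarter of the smallest category probability.

The thresholds at $\theta$ cut $(0,1)$ into cells. The interval between $t_a(\theta)$ and $t_a(\theta')$ lies in one cell. The value of $s_{\theta'}$ on that interval differs by $\pm c_a(\theta')$ from its value on the central half of the cell. Hence
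$$\mathbb E\operatorname{Cov}(s_{\theta'}\mid x,\text{cell})\succeq\tfrac12\int\Delta_a\,c_a(\theta')c_a(\theta')^\top\,da .$$
Since $s_\theta$ is a function of $x$ and the cell, the Schur complement of $\mathcal I(\theta)$ in $\Sigma$ dominates the left side. Cauchy–Binet now gives $\det\Sigma\ge c\int_O\prod_j\Delta_{a_j}$, and Jensen's inequality gives
$$(\det\Sigma)^{-1/2}\le C\int_O\prod_j\Delta_{a_j}^{-1/2}.$$
Integrate over $\theta'$ in the coordinates $(t_{a_j}(\theta'))_j$. The result is bounded uniformly in $\theta$. ∎

### A.3 Proof of Theorem 2 and of convergence under (D)

The density is
$$g_n(x,u)=\sum_ym(y)\prod_i\frac{\mathbb I\{u_i\in J_i(y)\}}{|J_i(y)|}.\tag{8}$$
Take a ball $\mathcal B$ from Lemma 7, set $\Theta_0=\overline{\mathcal B}$, and let $\chi:\Theta\to[0,1]$ be continuous with compact support in $\mathcal B$. Define $g_n^\chi$ by keeping only regular datasets in (8) and weighting them by $\chi(\hat\theta)$.

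Suppose $y$ is regular and $|\hat\theta-\theta|=O(1/n)$. Apply (6) to the thresholds. The upper and lower endpoints of $J_i(y)$ differ from $t_{y_i}(x_i,\theta)$ and $t_{y_i-1}(x_i,\theta)$, respectively, by
$$n^{-1}\gamma^\top\psi^\pm(x_i,y_i)+o(1/n).\tag{9}$$
Here $\gamma$ lists the entries of $n(\hat\theta-\theta+\beta)$ and $nH^{-1}$, so it is bounded and does not depend on $i$. The bounded functions $\psi^\pm$ are determined by $\theta$, and vanish when the endpoint is $0$ or $1$. Taking $\theta=\hat\theta$ and using (5), we obtain
$$m(y)\Big/\prod_i|J_i(y)|\le Cn^{-p/2}\qquad\text{for regular }y.\tag{10}$$

**Step 1: the local time.** Put $L_\varepsilon^\chi=\int\chi\mu\Lambda_\varepsilon$, and let primes denote evaluation at $\theta'$. A Gaussian integral gives
$$\mathbb E\Lambda_\varepsilon(\theta)\Lambda_{\varepsilon'}(\theta')=\left[\frac{\det\{(1+\varepsilon)\mathcal I\}\det\{(1+\varepsilon')\mathcal I'\}}{\det\{\Sigma+\operatorname{diag}(\varepsilon\mathcal I,\varepsilon'\mathcal I')\}}\right]^{1/2}\longrightarrow\mathcal K:=\left[\frac{\det\mathcal I\det\mathcal I'}{\det\Sigma}\right]^{1/2}.$$
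By Lemma 7 and dominated convergence, $L_\varepsilon^\chi$ converges in $L^2$ to a limit $L^\chi$, and
$$\mathbb E(L^\chi)^2=\iint\chi\mu\,\chi'\mu'\,\mathcal K\,d\theta\,d\theta' .\tag{11}$$

**Step 2: mixed moments.** Let $\phi$ be a finite vector of bounded elements of $\mathcal H$ with two bounded $u$-derivatives. For a bounded continuous function $h$, put $h_n=h(n^{-1/2}\sum_i\phi(x_i,u_i))$ and $h_\infty=h(W(\phi))$. We claim that
$$\mathbb E_Q[g_n^\chi h_n]\longrightarrow\int\chi\mu\,\mathbb E[h_\infty\mid Z(\theta)=0]\,d\theta=\mathbb E[L^\chi h_\infty].\tag{12}$$
The equality holds because tilting by $\Lambda_\varepsilon(\theta)$ shrinks $Z(\theta)$ to zero and preserves the conditional law of $W$ given $Z(\theta)$.

The left side is the expectation under the model of $\chi(\hat\theta)h_n$ on regular datasets. Condition on the true $\theta$. By consistency, only $\theta\in\mathcal B$ contributes. Let $V_i$ be the PIT values at $\theta$, with the same randomization as $U_i$. They are independent uniforms. By (6), uniformly in $i$,
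$$U_i=V_i+(\hat\theta-\theta)^\top\int_0^{V_i}s_\theta(x_i,u)\,du+O_P(1/n).$$
Taylor expansion, integration by parts and (4) give Durbin's formula
$$n^{-1/2}\sum_i\phi(x_i,U_i)=n^{-1/2}\sum_i\big(\phi-\mathbb E[\phi s_\theta^\top]\mathcal I^{-1}s_\theta\big)(x_i,V_i)+o_P(1).$$
Its limit law is that of $W(\phi)$ given $Z(\theta)=0$. This proves (12).

**Step 3: a dominating bound.** Fix $R>0$ and write $g_n^\chi=\int g_{n,\theta}\,d\theta$. Here $g_{n,\theta}$ is $(n/R)^p$ times the sum of those terms of $g_n^\chi$ for which $n(\hat\theta-\theta)\in R\square$. For large $n$ it vanishes unless $\theta\in\mathcal B$. For each of its terms, the likelihood equation gives
$$\mathcal I(\theta)^{-1}\sum_i\nabla\ell_i(\theta)\in(R+1)\square .\tag{13}$$
We show that
$$\mathbb E_Q[g_{n,\theta}\,g_{n,\theta'}]\le C_R(\det\Sigma)^{-1/2}.\tag{14}$$

Let $C/n$ bound the displacements (9). Call $i$ *close* if $u_i$ is within $C/n$ of a threshold $t_k(x_i,\theta)$ or $t_k(x_i,\theta')$. Under $Q_n$, the number $\nu$ of close indices is binomial with bounded mean. In a nonzero term of $g_{n,\theta}$, the value $u_i$ determines $y_i$ unless $i$ is close. Thus $g_{n,\theta}\le Cn^{p/2}K^\nu$ by (10), and likewise at $\theta'$. By (13), the product vanishes unless
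$$\Big|\sum_{i\text{ not close}}(s_\theta,s_{\theta'})(x_i,u_i)\Big|\le C(1+\nu).$$
Given the set of close indices, these summands are i.i.d. with covariance $\tilde\Sigma=\Sigma+O(1/n)$. Moreover,
$$\mathrm{Id}+(n-\nu)\tilde\Sigma\succeq c(n-\nu+1)\Sigma\succeq cn\Sigma/(1+\nu).$$
By Lemma 6(a), the conditional probability of the event is at most $C(1+\nu)^{3p}n^{-p}(\det\Sigma)^{-1/2}$. Since $\mathbb E[K^{2\nu}(1+\nu)^{3p}]$ is bounded, (14) follows.

**Step 4: the sharp second moment.** For almost every $(\theta,\theta')$, the matrix $\Sigma$ is nonsingular and, for almost every $x$, no interior threshold at $\theta$ equals one at $\theta'$. This follows from Lemma 7, condition (D) and Fubini's theorem. Fix such a pair.

Put $f_i=f(y_i\mid x_i,\theta)$ and $f_i'=f(y_i'\mid x_i,\theta')$. Integrating over $u$ gives
$$\mathbb E_Q[g_{n,\theta}\,g_{n,\theta'}]=\Big(\frac nR\Big)^{2p}\mathbb E_x\sum_{y,y'}\frac{\chi(\hat\theta)m(y)}{\prod f_i}\,\frac{\chi(\hat\theta')m(y')}{\prod f_i'}\prod_i\rho_i,\qquad \rho_i=\frac{f_if_i'\,|J_i(y)\cap J_i(y')|}{|J_i(y)|\,|J_i(y')|},\tag{15}$$
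where $y$ and $y'$ range over the terms of the two factors. By (5), the first fraction in the sum is $(2\pi/n)^{p/2}\{\chi\mu(\det\mathcal I)^{-1/2}+o(1)\}$, and similarly for the second.

Let $\kappa(k,l\mid x)$ be the length of the intersection of cell $k$ at $\theta$ with cell $l$ at $\theta'$. This is the joint law of the two categories generated by one uniform. With $\kappa_i=\kappa(y_i,y_i'\mid x_i)$, equation (9) gives $|\rho_i-\kappa_i|\le C_1/n$.

Take $\eta>0$ smaller than every cell length. Call $x$ *bad* if some interior threshold at $\theta$ is within $\eta$ of one at $\theta'$, and *good* otherwise. The probability $b_\eta$ of a bad covariate tends to zero with $\eta$, and $C_1$ does not depend on $\eta$. For good $x_i$ and large $n$, either $\kappa_i\ge\eta$ or $\kappa_i=\rho_i=0$.

Let $\tilde P_n$ make the triples $(x_i,y_i,y_i')$ i.i.d., with law proportional to
$$P_X(dx)\big[\kappa(k,l\mid x)+C_1n^{-1}\mathbb I\{x\text{ bad}\}\big].$$
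The $n$th power of the normalizing constant is at most $e^{K^2C_1b_\eta}$. Let $D_n$ be the event that $(y,y')$ is a pair occurring in (15). Then
$$\mathbb E_x\sum_{y,y'}\prod_i\rho_i\le e^{K^2C_1b_\eta}\,\tilde{\mathbb E}_n[\Pi;D_n],\qquad \Pi=\prod_{i:\,x_i\text{ good}}\frac{\rho_i}{\kappa_i}\le e^{C_1/\eta}.\tag{16}$$

We next show that $\Pi$ is close to one. Let $I_i^+$ and $I_i^-$ indicate that the upper and lower endpoint, respectively, of cell $y_i$ at $\theta$ lies in the closure of cell $y_i'$ at $\theta'$. For good $x_i$, equation (9) gives
$$\log\frac{\rho_i}{\kappa_i}=\frac{\gamma^\top\Xi_i+\gamma'^\top\Xi_i'}{n}+o(1/n),\qquad \Xi_i=\psi^+\Big(\frac{I_i^+}{\kappa_i}-\frac1{f_i}\Big)-\psi^-\Big(\frac{I_i^-}{\kappa_i}-\frac1{f_i}\Big),$$
with $\Xi_i'$ defined symmetrically. Set both to zero for bad $x_i$.

Given $y_i$ and a good $x_i$, exactly one value of $y_i'$ has $I_i^+=1$, and its conditional probability is $\kappa_i/f_i$. The same holds for $I_i^-$. So the vectors $(\Xi_i,\Xi_i')$ are i.i.d., bounded and centred under $\tilde P_n$. By Hoeffding's inequality, their average has norm at most $n^{-1/4}$ outside an event of probability $O(e^{-c\sqrt n})$. As $\gamma$ and $\gamma'$ are bounded,
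$$\tilde{\mathbb E}_n[\Pi;D_n]\le(1+o(1))\tilde P_n(D_n)+O(e^{-c\sqrt n}).$$

On $D_n$, condition (13) holds at both parameters. Apply Lemma 6(b) to the two normalized scores in (13). They are bounded uniformly in $(\theta,\theta')$, and their limiting covariance has determinant $\det\Sigma/(\det\mathcal I\det\mathcal I')^2$. Combining the result with (15) and (16), and letting $\eta\to0$, gives
$$\limsup_n\mathbb E_Q[g_{n,\theta}\,g_{n,\theta'}]\le(1+\epsilon)(1+1/R)^{2p}\,\chi\mu\,\chi'\mu'\,\mathcal K$$
for $R\ge R_0(\epsilon)$, where $R_0$ does not depend on the pair. By (14), we may integrate this inequality. Letting $R\to\infty$ and then $\epsilon\to0$, we obtain from (11)
$$\limsup_n\mathbb E_Q(g_n^\chi)^2\le\mathbb E(L^\chi)^2.\tag{17}$$

**Step 5: conclusion.** By (12), (17) and the central limit theorem,
$$\limsup_n\mathbb E_Q(g_n^\chi-h_n)^2\le\mathbb E(L^\chi-h_\infty)^2.\tag{18}$$
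The variables $h_\infty$ are dense among square-integrable functions of $W$, so the right side can be made arbitrarily small.

By a partition of unity, choose finitely many cutoffs $\chi_j$ as above with $\sum\chi_j\le1$ and with $\epsilon:=1-\int\mu\sum\chi_j$ as small as desired. Then
$$\mathbb E\Big|L_\varepsilon-\sum_jL_\varepsilon^{\chi_j}\Big|=\epsilon,\qquad \mathbb E_Q\Big|g_n-\sum_jg_n^{\chi_j}\Big|\to\epsilon .$$
The first relation shows that $L_\varepsilon$ converges in $L^1$, so $\mathbb EL=1$. The second, with (18), shows that $g_n$ and $L$ are approximated arbitrarily well in $L^1$ by a pair $h_n$, $h_\infty$. Since $h_n\Rightarrow h_\infty$, we get $g_n\Rightarrow L$. Contiguity follows from Le Cam's first lemma (van der Vaart, 1998, Lemma 6.4).

Finally, (10) holds for every compact $\Theta_0$. By (8), the probability that the dataset is regular and is guessed correctly is therefore at most $Cn^{-p/2}$. Letting $\Theta_0$ increase to $\Theta$ gives $r_n\to0$. ∎

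### A.4 Proof of Theorem 3 and of convergence under (C)

Let $\chi:\Theta\to[0,1]$ be continuous with compact support, and let $\Theta_0\subset\Theta$ be a compact neighbourhood of that support.

**Step 1: the field.** Put $Z_n(\theta;u)=n^{-1/2}\sum_is_\theta(x_i,u_i)$. By (C), the summands are centred, square-integrable elements of every $L^2$ Sobolev space on $\Theta$. The Hilbert space central limit theorem and Sobolev embedding give $Z_n\Rightarrow Z$ in $C^1(\overline\Theta)$ under $Q_n$. In the same way, the empirical means of $\lambda$ and of $s_\theta s_\theta^\top$ are within $O_P(n^{-1/2})$ of their expectations in $C^2$.

A $C^1$ field from $\mathbb R^p$ to $\mathbb R^p$ with uniformly bounded one-point densities almost surely has no zero with singular derivative (Armentano et al., 2023, Proposition 2.1). So $Z$ has finitely many zeros in $\Theta_0$. Changing variables near each of them gives, almost surely,
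$$\int\chi\mu\Lambda_\varepsilon\longrightarrow L^\chi:=\sum_{Z(\theta)=0}\chi(\theta)\omega(\theta).$$
Fatou's lemma gives $\mathbb EL^\chi\le1$, and $\mathbb E|L_\varepsilon-\int\chi\mu\Lambda_\varepsilon|=1-\int\chi\mu$. Letting $\chi\uparrow1$ shows that $L$ exists and is the sum in (2).

For bounded continuous $\mathcal G\ge0$, the weighted Kac–Rice formula (Azaïs and Wschebor, 2009, Theorem 6.4) states that
$$\mathbb E\sum_{Z(\theta)=0}\mathcal G(\theta,\nabla Z)=\int\frac{\mathbb E[\,\mathcal G(\theta,\nabla Z)\,|\det\nabla Z|\mid Z(\theta)=0]}{\sqrt{\det\{2\pi\mathcal I(\theta)\}}}\,d\theta .$$
Monotone approximation of $\omega$ gives $\mathbb EL=\int_{\Theta_*}\mu$.

**Step 2: reduction to a fixed sequence.** Given the covariates, the map $T:y\mapsto(U_1,\dots,U_n)$ is $C^1$. The area formula and Sard's theorem give, for almost every $u$,
$$g_n(x,u)=\sum_{y:\,T(y)=u}\frac{m(y)}{|\det DT(y)|}.\tag{19}$$
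Define $g_n^\chi$ by keeping only regular $y$ and weighting them by $\chi(\hat\theta)$. By Appendix A.1,
$$\limsup_n\mathbb E_Q(g_n-g_n^\chi)\le1-\int\chi\mu .\tag{20}$$
It therefore suffices to prove $g_n^\chi\Rightarrow L^\chi$. By Skorokhod's representation and passage to subsequences, we may fix a sequence of samples $(x,u)$ with the following properties:

- $Z_n\to Z$ in $C^1$, and all zeros of $Z$ are nondegenerate;
- $\max_i|\operatorname{logit}u_i|\le2\log n$;
- the empirical means in Step 1 have errors $O(n^{-1/3})$.

**Step 3: coordinates for the preimages.** Put $w_i=u_i(1-u_i)$ and
$$\mathcal C=\{v:\ |v_i-u_i|\le n^{-2/3}w_i\text{ for all }i\}.$$
On $\mathcal C$ the logits move by $O(n^{-2/3})$, so $Z_n(\cdot\,;v)-Z_n(\cdot\,;u)=\tilde O(n^{-1/6})$ in $C^1$. Hence, near each zero $\theta^*$ of $Z$ in the support of $\chi$, the field $Z_n(\cdot\,;v)$ has exactly one zero $\theta(v)$. This zero is smooth in $v$ and tends to $\theta^*$ uniformly. There are no other zeros in the support.

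Define $y(v)_i=F^{-1}(v_i\mid x_i,\theta(v))$. This dataset is regular, with $\hat\theta=\theta(v)$. To see this, note that its average log-likelihood ratio is the empirical mean of $\lambda$. The expectation of $\lambda$ is at most $-4c_0|\vartheta-\theta(v)|^2$ if $c_0$ is small. Both functions vanish to first order at $\theta(v)$, and their Hessians differ by $O(n^{-1/3})$. This gives (3) and the condition on $H$.

Conversely, let $y$ be regular and put $v_i=F(y_i\mid x_i,\hat\theta)$. The function
$$\theta\mapsto\frac{F(y_i\mid x_i,\theta)-v_i}{v_i(1-v_i)}\tag{21}$$
is tame. This follows from the bounds on $\zeta$, because every derivative of $\sigma=\operatorname{logit}^{-1}$ is $O(\sigma')$ and $\sigma'(\zeta)\le\sigma'(z)e^{|\zeta-z|}$. By (6),
$$|T(y)_i-v_i|=\tilde O(1/n)\,v_i(1-v_i).\tag{22}$$
So every preimage of $u$ that contributes to $g_n^\chi$ equals $y(v)$ for some $v\in\mathcal C$ and one of the zeros $\theta^*$. Fix $\theta^*$. It remains to solve $\Psi(v)=u$, where $\Psi(v)=T(y(v))$.

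**Step 4: the Jacobian.** Put $f_i=f(y_i\mid x_i,\hat\theta)$ and $M=\operatorname{diag}(f_i)$. Let $A$ and $B$ be the $n\times p$ matrices with rows $a_i^\top$ and $b_i^\top$, where
$$a_i=\nabla_\theta F(y_i\mid x_i,\hat\theta)=\tilde O(w_i),\qquad b_i=\partial_us_{\hat\theta}(x_i,v_i)=\tilde O(1/w_i).$$
Put $\Gamma=\sqrt n\,\nabla Z_n(\hat\theta;v)$, so that $\Gamma/\sqrt n\to\nabla Z(\theta^*)$. The chain rule gives $\Gamma=-H-B^\top A$. Differentiating $Z_n(\theta(v);v)=0$ and $v_i=F(y_i\mid x_i,\theta(v))$ gives
$$M\,Dy=\mathrm{Id}+A\Gamma^{-1}B^\top,\qquad |\det(M\,Dy)|=\frac{\det H}{|\det\Gamma|}.\tag{23}$$
The second identity uses $\det(\mathrm{Id}+A\Gamma^{-1}B^\top)=\det(\mathrm{Id}+\Gamma^{-1}B^\top A)$.

The derivatives of $T$ are exactly
$$\frac{\partial T_i}{\partial y_i}=\mathbb E_{-i}f(y_i\mid x_i,\theta),\qquad \frac{\partial T_i}{\partial y_j}=\operatorname{Cov}_{-i}\{F(y_i\mid x_i,\theta),\ \partial_{y_j}\ell_j(\theta)\}\quad(j\ne i).$$
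Apply (6) to $e^\lambda$, and apply (7) to the function (21) and $\partial_z\lambda$. All three are tame. We obtain
$$DT\,M^{-1}=\mathrm{Id}+AH^{-1}B^\top+\mathcal E,$$
where $\mathcal E_{ij}=\tilde O(n^{-2})\,w_i/w_j$ for $i\ne j$, and
$$\mathcal E_{ii}=s_i^\top\beta-s_i^\top H^{-1}s_i+\tfrac12\operatorname{tr}\{H^{-1}(\nabla^2\ell_i+s_is_i^\top)\}-a_i^\top H^{-1}b_i+\tilde O(n^{-3/2}).$$
Summed over $i$, the four terms tend to $0$, $-p$, $0$ and $p$. Here we use $\sum s_i=0$, $H^{-1}\sum s_is_i^\top\to\mathrm{Id}$ and $B^\top A=-H-\Gamma$. Thus $\operatorname{tr}\mathcal E\to0$.

The relation $B^\top A=-H-\Gamma$ also shows that $\mathrm{Id}+AH^{-1}B^\top$ is the inverse of $M\,Dy$. Therefore
$$D\Psi-\mathrm{Id}=\mathcal E+\mathcal EA\Gamma^{-1}B^\top .$$
After conjugation by $\operatorname{diag}(w_i)$, this matrix has diagonal entries $\tilde O(1/n)$ and off-diagonal entries $\tilde O(n^{-3/2})$. Its trace, Frobenius norm and largest absolute row sum all tend to zero, uniformly on $\mathcal C$. In particular, $\det D\Psi\to1$.

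The map $v\mapsto u+v-\Psi(v)$ is therefore a contraction for the norm $\max_i|v_i|/w_i$. By (22) it sends $\mathcal C$ into itself. So $\Psi(v)=u$ has exactly one solution in $\mathcal C$.

**Step 5: conclusion.** By (5) and (23), the term of (19) belonging to this solution is
$$\frac{m(y)}{|\det DT(y)|}=\frac{m(y)}{\prod_if_i}\,\frac{\det H}{|\det\Gamma|}\,\frac1{|\det D\Psi|}\longrightarrow\omega(\theta^*).$$
Summing over the zeros gives $g_n^\chi\to L^\chi$. With (20), this proves $g_n\Rightarrow L$.

The largest term of $g_n$ differs from the largest term of $g_n^\chi$ by at most $g_n-g_n^\chi$. Hence the same argument shows that the largest term of (19) converges in distribution to $\max\omega$.

Suppose now that $\mathbb EL=1$. Le Cam's first lemma gives contiguity. Also $\mathbb E_Qg_n\to1$, so the singular part of $P_n$ vanishes in the limit and $g_n$ is uniformly integrable. The best guess of the dataset is the preimage with the largest term in (19). Up to the singular mass, its success probability is the $Q_n$-expectation of that term. Therefore $r_n\to\mathbb E\max\omega$, which is positive because $\mathbb EL=1$. ∎
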